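# A Strict Nesting Hierarchy for Bounded-Arity Relational Bayesian Networks with Max or Noisy-Or

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether nested combination functions in a Relational Bayesian Network can be replaced by hidden relations of bounded arity. Networks are compared by the probability of a query given complete evidence on a set of root relations. They may use maximization, noisy-or and mean, with no noisy-or or mean inside a maximization. For every $a\ge0$ and $k\ge1$ we construct a query of nesting level $k+1$ on which every such network of nesting level $k$ and hidden arity $a$ has error at least $1/2-N^{-1/3+o(1)}$, where $N$ is the domain size. The bound is unconditional and allows any number of hidden random relations. It is exact in both parameters, as hidden arity $a+1$ expresses the same query at nesting level one. Hence neither resource can be traded for the other. The proof gives a simultaneous size and depth hierarchy for constant-depth circuits. Finally, we show that the bound fails if arbitrary polynomial-time combination functions are allowed.

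**Keywords:** Relational Bayesian networks; expressivity; circuit lower bounds.

## 1. Introduction

Relational Bayesian Networks (RBNs) specify distributions over relational structures by probability formulas, in which combination functions such as maximization and noisy-or can be nested (Jaeger, 1997). A modeler can often avoid nesting by naming an inner expression with a new, hidden relation. That relation needs one argument for each free variable of the expression, so the step lowers the nesting level at the price of arity.

Mauá and Cozman (2016, 2017) identified arity and nesting level as parameters that govern the complexity of inference. With bounded arity, maximization only, and nesting level $k$, inference is $\#\Sigma_k^{\mathrm P}$-equivalent (2016, Theorem 5). This is conditional evidence against removing nesting *efficiently*. It does not say whether nesting can be removed at all. Indeed, for a fixed network of this kind their Theorem 7 gives the same $\#\mathrm P$ upper bound at every level. One might therefore hope for a normal form in which many hidden relations of small arity, perhaps random ones, do the work of nesting.

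In this paper we rule out such a normal form, even an approximate one. We consider queries given complete evidence on root relations. We allow maximization, noisy-or and mean, provided the last two do not occur inside the first. In this setting, for $k,k'\ge1$, networks of hidden arity $a'$ and nesting level $k'$ can simulate all networks of hidden arity $a$ and nesting level $k$ if and only if $a\le a'$ and $k\le k'$.

The closest earlier results treat one resource at a time. The depth hierarchy for constant-depth circuits (Sipser, 1983; Håstad, 1986; Rossman et al., 2015) separates nesting levels when there are no hidden relations. But its hard functions have circuits of linear size, whose gates fit in relations of bounded arity. The size hierarchy of Rossman (2008) and Amano (2010) holds at every constant depth. But its hard functions, such as the existence of a clique, have nesting level one. We need a lower bound against $O(N^a)$ gates, *each* computing an arbitrary depth-$k$ function of arbitrary polynomial size. To our knowledge, this bound (Theorem 10) is new.

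Arity hierarchies are also known for fixed-point logics and Datalog (Grohe, 1996). They rest on symmetries of unordered structures, which hidden random relations can destroy. In the opposite direction, Koponen and Weitkämper (2023) eliminate certain combination functions asymptotically. Their results concern typical structures drawn from the network itself, whereas our evidence is arbitrary.

Sections 2 and 3 collect what we need about RBNs and circuits. Section 4 contains the results, and Section 5 lists open questions.

## 2. Relational Bayesian Networks

We follow the syntax of Mauá and Cozman (2016). A *probability formula* is a rational number in $[0,1]$, an atom, a convex combination $F_1F_2+(1-F_1)F_3$, or a combination expression
$$\mathsf{comb}\{F_1,\dots,F_n\mid Y_1,\dots,Y_j;\alpha\}.$$
Here $\alpha$ is a Boolean combination of equalities between logical variables. The expression applies the function $\mathsf{comb}$ to the multiset of values of $F_1,\dots,F_n$ over all assignments to $Y_1,\dots,Y_j$ that satisfy $\alpha$. We use $\mathsf{max}$, the arithmetic $\mathsf{mean}$, and $\mathsf{noisy\text{-}or}\{p_1,\dots,p_n\}=1-\prod_i(1-p_i)$, all equal to $0$ on the empty multiset. The *nesting level* of a formula is the largest number of combination expressions on a path of its syntax tree.

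An RBN is a finite acyclic directed graph of relation symbols, where each symbol $r$ has a probability formula $F_r$ over its parents. Given a domain $\mathcal D=\{1,\dots,N\}$, relations are sampled in topological order. Each ground atom $r(\bar c)$ is made true independently with probability $F_r(\bar c)$, evaluated on the relations already sampled. The nesting level of an RBN is the largest nesting level of its formulas.

On formulas with values in $\{0,1\}$, convex combinations express the Boolean connectives. One $\mathsf{max}$, or equally one $\mathsf{noisy\text{-}or}$, expresses a block of existential quantifiers. With negation it also expresses a block of universal quantifiers.

We consider networks with a vocabulary $\sigma$ of *input* relations and a *query* relation $q$ of arity zero. All other relations are *hidden*. The *hidden arity* is the largest arity of a hidden relation, or zero if there is none.

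**Assumption 1** *The input relations are roots with probability formula $1/2$. The evidence is a complete $\sigma$-structure $S$, and nothing else is observed.*

A network $\mathcal B$ thus defines the function $p_{\mathcal B}(S)=\mathbb P(q=1\mid S)$. This is what must be preserved when the formula of a node $q$ with parents $\sigma$ is replaced by a subnetwork.

**Assumption 2** *The combination functions are $\mathsf{max}$, $\mathsf{noisy\text{-}or}$ and $\mathsf{mean}$. No $\mathsf{noisy\text{-}or}$ or $\mathsf{mean}$ expression is a subformula of a $\mathsf{max}$ expression.*

This covers all networks that use only maximization, and all networks that use only noisy-or and mean. Minimization is treated as an abbreviation, through $\mathsf{max}$ and negation.

**Definition 1** *$\mathcal R(a,k)$ is the class of functions $p_{\mathcal B}$, where $\mathcal B$ satisfies Assumptions 1 and 2, has hidden arity at most $a$, and has nesting level at most $k$.*

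The class places no bound on the number of relations, the depth of the graph, or the number of variables bound by an expression.

## 3. Constant-Depth Circuits

All asymptotics are for $N\to\infty$. Implied constants may depend on $a$, $k$ and the network under study, but not on $N$ or on any random choice.

A Boolean function is $\Sigma_0$, and also $\Pi_0$, if it depends on $O(1)$ variables. For $j\ge1$, it is $\Sigma_j$ if it is an OR of $N^{O(1)}$ functions in $\Pi_{j-1}$, and $\Pi_j$ if its negation is $\Sigma_j$. We identify sets with their indicators. For $j\ge1$, the class $\Sigma_j$ contains $\Sigma_{j-1}$ and $\Pi_{j-1}$. It is closed under ORs of polynomial size and, by distributivity, under ANDs of constant size. Therefore:

$(\ast)$ An OR of $N^{O(1)}$ functions, each a Boolean combination of $O(1)$ functions in $\Sigma_{j-1}$, is in $\Sigma_j$.

For a function $f$ on a Boolean cube with any finite range, and a set $A$ of coordinates, put
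$$\omega_f(A)=\sum_v\widehat{\mathbf 1_{f=v}}(A)^2,\qquad W_j(f)=\sum_{|A|\ge j}\omega_f(A).$$
The hat denotes Fourier coefficients under the uniform distribution. By Parseval's identity, $\sum_A\omega_f(A)=1$.

A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise gives it a uniform value. We use four standard facts; see O'Donnell (2014).

- **F1** (Håstad, 1986). Under a $p$-random restriction, a DNF or CNF of width $s$ has decision-tree depth at least $\Delta$ with probability at most $(5ps)^\Delta$.
- **F2** (Linial et al., 1993). If $f$ has an AND/OR/NOT circuit of size $n$ and depth $h$, then $\sum_{|A|>d}\hat f(A)^2\le 2n\,2^{-d^{1/h}/20}$.
- **F3.** Let $f'$ arise from a real function $f$ by fixing the variables outside a set $T$ uniformly at random. Then $\mathbb E\,\widehat{f'}(A')^2=\sum_{A:\,A\cap T=A'}\hat f(A)^2$ for $A'\subseteq T$.
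- **F4** (Bonami's lemma). A real function $f$ of degree at most $t$ satisfies $\|f\|_4^2\le3^t\|f\|_2^2$.

## 4. Expressivity of Relational Bayesian Networks

We identify a sentence with its truth value, a function from structures to $\{0,1\}$. Our main result is:

**Theorem 2** *There is a vocabulary $\sigma$ of unary and binary relations such that, for all $a\ge0$ and $k\ge1$, some first-order $\sigma$-sentence $\varphi_{a,k}$ has the following properties.*

1. *It belongs to $\mathcal R(0,k+1)$ and to $\mathcal R(a+1,1)$. In both cases $\mathsf{max}$ alone suffices, and so does $\mathsf{noisy\text{-}or}$ alone.*
2. *There are distributions on $\sigma$-structures $S$ of size $N$, one for each large $N$, such that every $p\in\mathcal R(a,k)$ satisfies*
$$\mathbb E\,|p(S)-\varphi_{a,k}(S)|\ \ge\ \tfrac12-N^{-1/3+o(1)}.$$

The constant formula $1/2$ has error exactly $1/2$, so these networks do essentially no better than ignoring the evidence. Part 1 is proved in Section 4.1, and Part 2 in Sections 4.2 and 4.3. Together they determine the inclusions among the classes.

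**Corollary 3** *Over this vocabulary, for $a,a'\ge0$ and $k,k'\ge1$, we have $\mathcal R(a,k)\subseteq\mathcal R(a',k')$ if and only if $a\le a'$ and $k\le k'$. The same holds if a simulation may have any fixed additive error below $1/2$.*

**Proof** Sufficiency is immediate. If $k>k'$, then $\mathcal R(a,k)$ contains $\mathcal R(0,k'+1)$. If $a>a'$, it contains $\mathcal R(a'+1,1)$. In both cases it contains $\varphi_{a',k'}$, which no member of $\mathcal R(a',k')$ approximates. ■

### 4.1 RBNs with max: the separating sentences

The evidence will contain a table of bits. The sentence will say that the bits on the graph of some low-degree polynomial pass a certain test. There will be more polynomials than ground hidden atoms, and the test will have depth $k$.

Fix $a$ and $k$, and let $t=3a+1$. For large $N$, choose a prime $Q$ with $N^{1/3}/2\le Q\le N^{1/3}$, and let $\mathbb F$ be the field with $Q$ elements. If $k=1$, put $\ell=L=1$. If $k\ge2$, put
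$$\ell=\Big\lfloor\sqrt{(\log_2Q)/(2k)}\Big\rfloor,\qquad L=\ell^{2k-3}.$$
In both cases let $M=\lceil(t+1)2^\ell\ln Q\rceil$ and $m=M\ell L=N^{o(1)}$.

Take $\Omega\subseteq\mathbb F$ of size $m$. Divide it into $M$ *blocks*, and divide each block into $\ell$ *rows* of length $L$. A block is *even* in $y\in\{0,1\}^\Omega$ if all of its rows have even parity. The test is
$$H=\{y\in\{0,1\}^\Omega:\text{ no block is even}\}.$$
Let $\mu$ be the uniform distribution on $\{0,1\}^\Omega$, and $\nu$ the uniform distribution on $H$. Since $\mu(H)=(1-2^{-\ell})^M$, and $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$, we have
$$e^{-1}Q^{-2(t+1)}\le\mu(H)\le Q^{-(t+1)}.\tag{1}$$

**Lemma 4** *For large $N$, the set $H$ is computed by an alternating AND/OR tree with at most $Q$ nodes, whose root is an AND and whose leaves are literals at depth exactly $k$.*

**Proof** For $k=1$, take the AND of all $M$ bits. Now let $k\ge2$ and $\lambda=\ell^2$.

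For $j\ge1$, the parity of $\lambda^j$ bits and its negation have alternating trees of depth $j+1$, with either gate at the root and at most $(\lambda2^\lambda)^j$ leaves. This is the usual induction. Split the bits into $\lambda$ equal parts. Take an OR over the assignments of parities to the parts that have the required sum, followed by an AND that checks every part. Each check is a literal if $j=1$; otherwise it is an AND-rooted tree, whose root we merge with its parent. Negation gives the other kind of root.

To compute $H$, split each row into $\ell$ parts of length $\lambda^{k-2}$, so that a block has $\lambda$ parts. Take an AND over all blocks and all assignments of parities to their parts that would make the block even. Below it, take an OR over the parts, asserting that some part has the opposite parity. Each assertion is a literal if $k=2$. Otherwise it is an OR-rooted tree of depth $k-1$, whose root we again merge. The result has depth $k$ and at most
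$$(k+1)M(\lambda2^\lambda)^{k-1}\le Q^{1/2+o(1)}$$
nodes. ■

Let $\mathcal P$ be the set of the $Q^t$ polynomials over $\mathbb F$ of degree less than $t$. For a table $z\in\{0,1\}^{\Omega\times\mathbb F}$, define
$$f_{a,k}(z)=1\iff(z_{u,P(u)})_{u\in\Omega}\in H\ \text{ for some }P\in\mathcal P.$$

We encode $z$ as a structure $S(z)$. Identify $\mathbb F$ with a subset of $\mathcal D$, and fix a surjection $x\mapsto(x^{(1)},x^{(2)},x^{(3)})$ from $\mathcal D$ onto $\mathbb F^3$. Also place in $\mathcal D$ disjoint copies of the tree of Lemma 4, one for each $c\in\mathbb F$; they need at most $Q^2\le N$ elements. The vocabulary $\sigma$ and its interpretation are as follows.

| Atom | Meaning in $S(z)$ |
|---|---|
| $d_h(x,c)$, $h=1,2,3$ | $c=x^{(h)}$ |
| $\mathit{op}(x,c)$ | $c=x^{(1)}x^{(2)}+x^{(3)}$ |
| $\mathit{root}(v)$ | $v$ is the root of a copy |
| $\mathit{child}(v,v')$ | $v'$ is a child of $v$ |
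| $\mathit{copy}(v,c)$ | $v$ belongs to copy $c$ |
| $\mathit{var}(v,u)$ | $v$ is a leaf labeled $y_u$ or $\neg y_u$ |
| $\mathit{pos}(v)$ | $v$ is a leaf with a positive literal |
| $e(u,c)$ | $(u,c)\in\Omega\times\mathbb F$ and $z_{u,c}=1$ |

Only $e$ depends on $z$.

**Lemma 5** *There is a sentence $\varphi_{a,k}$ that satisfies Part 1 of Theorem 2 and has $\varphi_{a,k}(S(z))=f_{a,k}(z)$ for all large $N$ and all $z$.*

**Proof** Let $\bar X=(X_1,\dots,X_a)$. Let $\gamma(V,\bar X,\bar Z)$ be the conjunction of $\mathit{var}(V,U)$, $\mathit{copy}(V,C_0)$, the atoms $d_h(X_i,A_{3(i-1)+h})$ for $1\le i\le a$ and $1\le h\le3$, and
$$d_1(Y_j,C_{j-1})\wedge d_2(Y_j,U)\wedge d_3(Y_j,A_j)\wedge\mathit{op}(Y_j,C_j),\qquad j=1,\dots,3a.$$
Here $\bar Z$ lists all the variables other than $V$ and $\bar X$.

These conditions implement Horner's rule, $C_j=C_{j-1}U+A_j$. Suppose $V$ is a leaf of copy $c$ with variable $y_u$. Then $\gamma$ has a solution $\bar Z$, and every solution has $U=u$ and $C_{3a}=P(u)$, where
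$$P(u)=cu^{3a}+A_1u^{3a-1}+\dots+A_{3a}.$$
As $c$ and $\bar X$ vary, $P$ ranges over all of $\mathcal P$.

For odd $i$, let $\mathsf Q_i$ be $\forall$ and $\circ_i$ be $\to$. For even $i$, let $\mathsf Q_i$ be $\exists$ and $\circ_i$ be $\wedge$. Define
$$\begin{aligned}
\psi_{k-1}(\bar X,V_{k-1})&=\mathsf Q_kV_k\bar Z\,\big[(\mathit{child}(V_{k-1},V_k)\wedge\gamma(V_k,\bar X,\bar Z))\circ_k(e(U,C_{3a})\leftrightarrow\mathit{pos}(V_k))\big],\\
\psi_{i-1}(\bar X,V_{i-1})&=\mathsf Q_iV_i\,\big[\mathit{child}(V_{i-1},V_i)\circ_i\psi_i(\bar X,V_i)\big]\qquad(1\le i<k),\\
\varphi_{a,k}&=\exists\bar XV_0\,\big[\mathit{root}(V_0)\wedge\psi_0(\bar X,V_0)\big].
\end{aligned}$$
In $S(z)$, the formula $\psi_i$ evaluates a node of depth $i$ on the bits $z_{u,P(u)}$. Hence $\varphi_{a,k}(S(z))=f_{a,k}(z)$.

The sentence has $k+1$ nested blocks of quantifiers, so it is a single probability formula of nesting level $k+1$. Each $\psi_i$ has $a+1$ free variables. Naming each by a hidden relation gives a network of hidden arity $a+1$ and nesting level one. Both networks compute $\varphi_{a,k}$ on every $\sigma$-structure. ■

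### 4.2 RBNs with max, noisy-or and mean: reduction to circuits

An *$(a,k)$-circuit* has $O(N^a)$ gates arranged in $O(1)$ layers. Each gate computes a $\Sigma_k$ function of the input bits and of the gates in earlier layers. One gate is the output. The polynomial that bounds the size of a single gate may be far larger than $N^a$.

**Lemma 6** *For each $p\in\mathcal R(a,k)$ there is a distribution over $(a,k)$-circuits $C$ such that $p(S(z))=\mathbb E_C\,C(z)$ for every $z$.*

**Proof** Let $G$ be a subformula of nesting level at most $j$, with its free variables instantiated. We construct a random Boolean function $g$ of the ground atoms such that $\mathbb P(g(I)=1)=G(I)$ for every interpretation $I$. Every outcome $g$ will be a Boolean combination of $O(1)$ functions in $\Sigma_j$.

Suppose first that $G$ has no combination function other than $\mathsf{max}$. By induction, $G$ takes values in a finite set independent of $N$, and for $\theta\in(0,1]$ the indicator $[G\ge\theta]$ is a Boolean combination of $O(1)$ functions in $\Sigma_j$. Indeed, a convex combination is determined by $O(1)$ such indicators of its three subformulas. For a maximization, $[G\ge\theta]$ is the OR of the corresponding indicators of its arguments, and $(\ast)$ applies. Take $g=[G\ge\theta]$ with $\theta$ uniform in $(0,1]$.

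By Assumption 2, three cases remain, which we also handle by induction.

- For a convex combination, sample $g_1,g_2,g_3$ independently and take $(g_1\wedge g_2)\vee(\neg g_1\wedge g_3)$.
- For a noisy-or, take the OR of independent samples for all arguments, and apply $(\ast)$.
- For a mean, choose one argument uniformly and take its sample. Take $0$ if there is no argument.

The index set of the arguments is fixed by an equality constraint, so none of these choices depends on $I$.

Now draw such a function independently for each of the $O(N^a)$ ground atoms outside $\sigma$. Evaluating these functions in topological order reproduces the sampling process of the network given $S(z)$, by Assumption 1. Each function needs $O(1)$ gates in two layers. Finally, replace the input atoms that do not depend on $z$ by their values. ■

### 4.3 RBNs with bounded arity and nesting: the lower bound

Draw $P\in\mathcal P$ uniformly, let $T_P=\{(u,P(u)):u\in\Omega\}$, and draw the entries of $z$ outside $T_P$ uniformly. Call these choices $\rho$. A function $f$ of $z$ then becomes a function $f_\rho$ of the remaining entries $y\in\{0,1\}^\Omega$. Drawing $y$ from $\mu$ makes $z$ *uniform*. Drawing $y$ from $\nu$ defines the *planted* distribution. By (1) and a union bound over $\mathcal P$,
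$$\mathbb P_{\rm planted}(f_{a,k}=1)=1,\qquad\mathbb P_{\rm uniform}(f_{a,k}=1)\le1/Q.\tag{2}$$

We show that an $(a,k)$-circuit cannot distinguish these distributions. After applying $\rho$, its output will be constant outside a set that is small under $\mu$. That set will be $\Sigma_k$, however many layers the circuit has. The first lemma shows that such a set is also small under $\nu$.

**Lemma 7** *Every $\Sigma_k$ set $E\subseteq\{0,1\}^\Omega$ satisfies $\nu(E)\le O(\mu(E))+1/N$.*

**Proof** Let $s\ge1$ be a constant bounding the number of variables of the bottom functions of $E$. If $k=1$, then $E$ is empty or $\mu(E)\ge2^{-s}$, and the claim follows. Assume $k\ge2$.

*Short certificates.* Call a restriction *good* if it leaves every input of the top OR of $E$ with decision-tree depth less than $\Delta$. The gates just above the bottom functions are DNFs or CNFs of width $s$. Apply F1 to them with parameter $1/(10s)$. If it succeeds for all of them, the gates of the next level become DNFs or CNFs of width $\Delta$. Continue through the next $k-2$ levels with parameter $1/(10\Delta)$. It follows that a $p$-random restriction, with
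$$p=(10s)^{-1}(10\Delta)^{-(k-2)},$$
fails to be good with probability at most $N^{O(1)}2^{-\Delta}$. By (1), some $\Delta=O(\log N)=O(\ell^2)$ makes this at most $\mu(H)/(2N)$. With this choice $pL=\Omega(\ell)$.

Draw $y\sim\nu$. Independently, form $R\subseteq\Omega$ by including each coordinate with probability $p$. Consider the restriction that fixes the coordinates outside $R$ according to $y$. Since $\nu\le\mu/\mu(H)$ pointwise, it fails to be good with probability at most $1/(2N)$. If it is good and $y\in E$, follow the decision tree of the first true input of the top OR. This gives a set $K\subseteq R$, with $|K|\le\Delta$, such that any change of $y$ within $R\setminus K$ stays in $E$.

*A coupling.* In each row choose a *pivot*: its first coordinate in $R$, or its first coordinate if the row misses $R$. Mark each block with probability $2^{-\ell}$, independently of everything else. Obtain $y'$ from $y$ by flipping the pivot of every odd row of every marked block.

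Then $y'\sim\mu$. To see this, condition on $R$; the blocks of $y'$ are independent. An unmarked block is uniform among the assignments that are not even. A marked block is uniform among the even assignments, because each has exactly $2^\ell-1$ preimages that are not even. And the even assignments form a fraction $2^{-\ell}$ of all assignments.

Suppose that $y\in E$ and the restriction is good. Then $y'\in E$ unless one of two events occurs.

- Some marked block has a row that misses $R$. This event is independent of $y$, and its probability is at most $M2^{-\ell}\ell(1-p)^L=O(\ell^3)e^{-\Omega(\ell)}=o(1)$.
- Some marked block meets $K$. Given $y$ and $R$, this has probability at most $\Delta2^{-\ell}=o(1)$.

Thus $\mu(E)\ge(1-o(1))\nu(E)-1/(2N)$. For large $N$ this gives $\nu(E)\le2\mu(E)+1/N$. ■

Next we simplify the gates. Choosing the free set of a restriction pseudorandomly is an idea of Ajtai and Wigderson (1985), and the graphs of polynomials are the designs of Nisan and Wigderson (1994). What matters here is that the exponent of $Q$ below does not depend on the size or depth of the circuits.

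**Lemma 8** *Let $f$ be a function of $z$ with $N^{O(1)}$ values, whose level sets have AND/OR/NOT circuits of depth $O(1)$ and size $N^{O(1)}$. For $1\le j\le t$,*
$$\mathbb E_\rho W_j(f_\rho)\le Q^{-j}(\log N)^{O(1)}.$$

**Proof** By F3, applied to each level set,
$$\mathbb E_\rho W_j(f_\rho)=\sum_A\omega_f(A)\,\mathbb P(|A\cap T_P|\ge j).$$
Let $h$ bound the depth, and put $d=\lceil\log_2^2N\rceil^h$. By F2, summed over the level sets, the terms with $|A|>d$ contribute less than any inverse polynomial in $N$.

The values of $P$ at any $j\le t$ distinct points are independent and uniform. So $j$ distinct cells all lie in $T_P$ with probability $0$ or $Q^{-j}$. For $|A|\le d$ this gives $\mathbb P(|A\cap T_P|\ge j)\le d^jQ^{-j}$. The weights $\omega_f(A)$ sum to one, and the claim follows. ■

The following lemma adapts the hypercontractive argument behind Friedgut's (1998) junta theorem to functions with an arbitrary range. For Boolean functions it is a weak form of the Kindler–Safra theorem (Kindler, 2002).

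**Lemma 9** *Let $f$ be a function on $\{0,1\}^m$ with finite range. There is a function $J$, with values in that range and depending on at most $8(t+1)9^t$ coordinates, such that $\mu(J\ne f)\le2mW_t(f)$.*

**Proof** Put $\varepsilon=W_t(f)$. We may assume $m\varepsilon\le1$, as otherwise a constant $J$ suffices. Let $\Phi(y)$ be the vector $(\mathbf 1_{f(y)=v})_v$, and let $y^u$ be $y$ with coordinate $u$ flipped. Define
$$I_u=\mu\{y:f(y)\ne f(y^u)\},\qquad\partial_u(y)=\tfrac12(\Phi(y)-\Phi(y^u)).$$
The squared Euclidean norm $|\partial_u|^2$ is $1/2$ with probability $I_u$, and $0$ otherwise. Hence $I_u=2\sum_{A\ni u}\omega_f(A)$, and
$$\sum_uI_u\le2(t+m\varepsilon)\le2(t+1).$$

Let $\Gamma$ be the part of $\partial_u$ of degree less than $t$, with components $\Gamma_v$. The triangle inequality and F4 give
$$(\mathbb E|\Gamma|^4)^{1/2}\le\sum_v\|\Gamma_v\|_4^2\le3^t\,\mathbb E|\Gamma|^2.$$
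By Hölder's inequality,
$$\mathbb E|\Gamma|^2=\mathbb E\langle\partial_u,\Gamma\rangle\le2^{-1/2}I_u^{3/4}\cdot3^{t/2}(\mathbb E|\Gamma|^2)^{1/2}.$$
Therefore $I_u\le2\varepsilon+2\,\mathbb E|\Gamma|^2\le2\varepsilon+3^tI_u^{3/2}$. In particular, $I_u\le9^{-t}/4$ implies $I_u\le4\varepsilon$.

At most $8(t+1)9^t$ coordinates have $I_u>9^{-t}/4$. Resampling all the others, one at a time, changes $f$ with probability at most $2m\varepsilon$. Some fixed choice of the resampled values does at least as well, and it defines $J$. ■

As in Rossman's (2008) lower bound for cliques, we now take a union bound over the gates under a planted distribution. A new difficulty is that our gates are large. Wrongly predicting that a $\Sigma_k$ gate is true is a $\Pi_k$ event. Lemma 7 fails for such events, as $H$ itself shows. We avoid them by predicting a *witness* for each true gate.

**Theorem 10** *Let $a\ge0$ and $k\ge1$. Every $(a,k)$-circuit $C$ satisfies*
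$$\big|\mathbb E_{\rm planted}\,C(z)-\mathbb E_{\rm uniform}\,C(z)\big|\le N^{-1/3+o(1)}.$$

**Proof** Write each gate as $g=\bigvee_{i\ge1}h_{g,i}$, where the $N^{O(1)}$ functions $h_{g,i}$ are $\Pi_{k-1}$ in the inputs and earlier gates. Let $w_g(z)$ be the least $i$ for which $h_{g,i}$ is true on input $z$, or $0$ if there is none. Expanding all gates shows that the level sets of $w_g$, and those of $C$, have ordinary circuits of constant depth and polynomial size.

*Predictions.* For each $\rho$, apply Lemma 9 to $(w_g)_\rho$. This gives a function $J_g$ of $O(1)$ coordinates of $y$. Let $b_\rho$ be a most probable value of $C_\rho$ under $\mu$, so that
$$\mu(C_\rho\ne b_\rho)\le1-\sum_v\mu(C_\rho=v)^2=W_1(C_\rho).$$
Put
$$\delta_\rho=\mu(C_\rho\ne b_\rho)+\sum_g\mu\big(J_g\ne(w_g)_\rho\big).$$
There are $O(N^a)=O(Q^{t-1})$ gates, and $m=N^{o(1)}$. Lemma 8, with $j=1$ and $j=t$, yields
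$$\mathbb E_\rho\,\delta_\rho\le\big(Q^{-1}+Q^{t-1}\,m\,Q^{-t}\big)(\log N)^{O(1)}=N^{-1/3+o(1)}.\tag{3}$$

*The exceptional set.* Obtain $\tilde h_{g,i}(y)$ from $h_{g,i}$ by applying $\rho$ to the inputs and replacing each earlier gate $g'$ by $[J_{g'}(y)\ne0]$. Each replacement depends on $O(1)$ coordinates, so $\tilde h_{g,i}$ is $\Pi_{k-1}$ in $y$. Let $E_\rho$ consist of the points $y$ at which one of the following holds:

1. $J_g(y)=0$ and $\tilde h_{g,i}(y)=1$, for some $g$ and some $i\ge1$;
2. $J_g(y)=i$ and $\tilde h_{g,i}(y)=0$, for some $g$ and some $i\ge1$;
3. $[J_g(y)\ne0]\ne b_\rho$, for the output gate $g$.

By $(\ast)$, the set $E_\rho$ is $\Sigma_k$. If $J_g(y)=(w_g)_\rho(y)$ for all $g$, and $C_\rho(y)=b_\rho$, then none of the three conditions holds. So $\mu(E_\rho)\le\delta_\rho$, and Lemma 7 gives $\nu(E_\rho)\le O(\delta_\rho)+1/N$.

*The output outside the exceptional set.* Let $y\notin E_\rho$. We show by induction on the layers that every gate $g$ has value $[J_g(y)\ne0]$. If this holds for the earlier gates, then each $\tilde h_{g,i}(y)$ is the true value of $h_{g,i}$. If $J_g(y)=0$, all these values are false, since condition 1 fails. If $J_g(y)=i\ge1$, the $i$th is true, since condition 2 fails. This completes the induction. Since condition 3 also fails, $C_\rho(y)=b_\rho$.

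The difference in the statement is therefore at most $\mathbb E_\rho[\mu(E_\rho)+\nu(E_\rho)]$, which is at most $N^{-1/3+o(1)}$ by (3). ■

The function $f_{a,k}$ is $\Sigma_{k+1}$, with a formula of size $O(Q^{t+1})=O(N^{a+2/3})$. By (2), Theorem 10 is thus at once a depth hierarchy and a size hierarchy.

**Proof of Theorem 2** Part 1 is Lemma 5. For Part 2, draw $z$ from the equal mixture of the uniform and planted distributions, and let $S=S(z)$. The bound of Theorem 10 is uniform over the circuits of Lemma 6. Averaging over them gives
$$\eta:=\mathbb E_{\rm planted}\,p(S)-\mathbb E_{\rm uniform}\,p(S)\le N^{-1/3+o(1)}.$$
By Lemma 5 and (2),
$$\mathbb E|p(S)-\varphi_{a,k}(S)|\ge\tfrac12\big(1-\mathbb E_{\rm planted}\,p(S)\big)+\tfrac12\big(\mathbb E_{\rm uniform}\,p(S)-Q^{-1}\big)=\tfrac12\big(1-\eta-Q^{-1}\big).$$
This is the claimed bound. ■

The proof gives two extensions. A mean adds no depth in Lemma 6, so Part 2 holds even if means are not counted in the nesting level. It also holds if the network can read further relations, of any arity, that are fixed for each $N$, such as an order or arithmetic on the domain. These become constants in the circuit.

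### 4.4 RBNs with polynomial-time combination functions

Mauá and Cozman (2016, Assumption 3) also consider arbitrary combination functions computable in time polynomial in the encoding of their arguments. The lower bound does not extend to this class. The reason is that hidden random relations can name the elements, as random node features do in graph neural networks (Abboud et al., 2021).

**Theorem 11** *Keep Assumption 1, but allow all polynomial-time combination functions. Then every isomorphism-invariant, polynomial-time property of $\sigma$-structures is computed by an RBN of hidden arity two and nesting level two, with error $O(1/N)$ on every structure. In particular, this holds for every $\varphi_{a,k}$.*

**Proof** Introduce hidden binary roots $r_1,\dots,r_6$ with probability formula $1/2$. The *name* of an element is the vector of its six out-degrees. Two independent binomial variables with parameters $N$ and $1/2$ coincide with probability $O(N^{-1/2})$. So two elements share a name with probability $O(N^{-3})$, and all names are distinct with probability $1-O(1/N)$.

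Let $\beta_1,\dots,\beta_n$ list the atoms $r_j(X,Z)$ and $r_j(Y,Z)$, the atoms $s(X)$ for unary $s\in\sigma$, and the atoms $s(X,Y)$ for binary $s\in\sigma$. The sum $G=\sum_i2^{-i}\beta_i$ can be written with convex combinations, and its value determines every $\beta_i$. Let $\mathsf{enc}$ map a multiset to a rational in $[0,1]$ whose binary digits spell out its sorted list in a self-delimiting code. Set
$$F_q=\mathsf{dec}\big\{\mathsf{enc}\{G\mid Z;Z=Z\}\ \big|\ X,Y;X=X\big\}.$$
The inner value at $(x,y)$ reveals the names of $x$ and $y$, and the truth values of all $s(x)$ and $s(x,y)$. When the names are distinct, the outer multiset therefore describes an isomorphic copy of the evidence. Let $\mathsf{dec}$ reconstruct this copy and decide the property, returning $0$ if reconstruction fails. Both functions run in polynomial time. ■

## 5. Conclusion

We have shown that arity and nesting level, the two bounds behind the complexity hierarchy of Mauá and Cozman, are independent limits on what a network can express. Under Assumptions 1 and 2, and at positive nesting levels, no fixed increase in one makes up for a unit decrease in the other. Hidden randomness and approximation do not change this. Arbitrary polynomial-time combination functions do: with them, arity two and nesting level two approximate all our separating queries.

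Two cases remain open. The first is maximization over means or noisy-ors. Such expressions compare counts, and Lemma 6 does not cover them. The second is evidence on hidden relations, or hidden ancestors of the observed ones. Conditioning then lets a network guess a relation and verify it, so a lower bound would have to handle nondeterministic circuits.

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. In *Proc. IJCAI*, 2021.

M. Ajtai and A. Wigderson. Deterministic simulation of probabilistic constant depth circuits. In *Proc. FOCS*, 1985.

K. Amano. $k$-Subgraph isomorphism on AC⁰ circuits. *Computational Complexity*, 19(2):183–210, 2010.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1):27–35, 1998.

M. Grohe. Arity hierarchies. *Annals of Pure and Applied Logic*, 82(2):103–163, 1996.

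J. Håstad. Almost optimal lower bounds for small depth circuits. In *Proc. STOC*, 1986.

M. Jaeger. Relational Bayesian networks. In *Proc. UAI*, pages 266–273, 1997.

G. Kindler. *Property Testing, PCP, and Juntas*. PhD thesis, Tel Aviv University, 2002.

V. Koponen and F. Weitkämper. Asymptotic elimination of partially continuous aggregation functions in directed graphical models. *Information and Computation*, 293, 2023. arXiv:2106.10122.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

D. D. Mauá and F. G. Cozman. The effect of combination functions on the complexity of relational Bayesian networks. In *Proc. PGM*, JMLR W&CP 52, pages 333–344, 2016.

D. D. Mauá and F. G. Cozman. The effect of combination functions on the complexity of relational Bayesian networks. *International Journal of Approximate Reasoning*, 85:178–195, 2017.

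N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

B. Rossman. On the constant-depth complexity of $k$-clique. In *Proc. STOC*, 2008.

B. Rossman, R. A. Servedio, and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. In *Proc. FOCS*, 2015. arXiv:1504.03398.

M. Sipser. Borel sets and circuit complexity. In *Proc. STOC*, 1983.
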